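# No Shortcuts to Large Weighted Tree Automata for Narrow Transformers with Piecewise Quadratic Feedforward Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can simulate a weighted tree automaton (WTA) with $n$ states using embedding dimension $O(n)$ and one layer per level of the input tree. Rizvi et al. (2024), who gave this construction, asked whether $O(\log T)$ layers suffice for all trees written with $T$ symbols. We show that at this embedding dimension the answer is no when the feedforward blocks are piecewise quadratic (for example bilinear, ReLU or squared ReLU), whatever their width. Let $T$ be at most a small multiple of $n^{1/12}$. With hard attention and no normalization, every tree shape requires as many layers as its depth, and bilinear layers attain this bound. With softmax attention and $O(1)$ heads, a constant fraction of the depth is required, which is $\Omega(T)$ for combs. For $T$ a smaller power of $n$, the linear bound extends to embedding dimension $n^{4/3-\delta}$, and to activations such as GELU at width $n^{2-\delta}$. The bounds are unconditional and allow unmasked attention and arbitrary real weights. The hard automata are not explicit. They have integer weights and finite alphabets, whose sizes we do not bound.

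## 1 INTRODUCTION

Transformers can perform some sequential computations with far fewer layers than there are steps. Liu et al. (2023) called such solutions *shortcuts* and constructed them for finite automata. Rizvi et al. (2024) extended them to weighted automata over sequences, with depth $O(\log T)$ and embedding dimension $O(n^2)$.

For weighted automata over trees, Rizvi et al. obtained a different balance. The embedding dimension is only $O(n)$, but the number of layers is the depth of the tree, which can be of order $T$. As for sequences, the size depends on neither the alphabet nor the precision. They asked whether their two constructions could be combined to give logarithmic depth on all trees. We study this question at the embedding dimension of their tree construction: can a transformer that stores vectors, and has no room for matrices, save any layers?

We show that in the worst case, for $T$ up to a small power of $n$, it cannot if it uses hard attention and bilinear layers. Not even one layer can be saved until the embedding dimension reaches the order of $n^{4/3}/T^4$. Softmax attention with $O(1)$ heads and layer normalization save at most a constant factor. These statements allow any piecewise quadratic feedforward block.

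General activations are covered at limited width. In particular, there are automata that a GELU transformer with embedding dimension and MLP width $O(n)$ can simulate level by level, but cannot simulate more than nine times faster.

All these bounds concern architectures that must handle every finite alphabet and all weights, as the constructions of Rizvi et al. do. They say nothing about one fixed automaton as $T\to\infty$. They also leave open smooth activations such as GELU at MLP width $n^2$ or more.

## 2 PRELIMINARIES

### 2.1 Weighted Tree Automata

A WTA with $n$ states over a finite alphabet $\Sigma$ has leaf vectors $v_\sigma\in\mathbb R^n$ and a bilinear map $*:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. The state of a binary tree is defined by
$$\mu(\sigma)=v_\sigma,\qquad \mu((t_1,t_2))=\mu(t_1)*\mu(t_2).$$
The final weight vector plays no role here. The *rank* of the WTA is the tensor rank of $*$.

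A *shape* is a binary tree with unlabeled leaves. Its *depth* $D$ is the largest number of internal nodes on a path from the root to a leaf. A tree is written as a bracketed string and padded to length $T$. The comb $(\sigma_D,(\cdots(\sigma_1,\sigma_0)))$ has depth $D$ and takes $3D+1$ symbols.

### 2.2 Transformers

The input at each position is an arbitrary function of the position and its symbol, with values in $\mathbb R^d$. It passes through $L$ layers and an affine readout. Each layer has an attention block followed by a feedforward block. It may also have residual connections and up to two layer normalizations.

An attention block with $H$ heads returns $\sum_{h,j}\alpha^h_{ij}V^hy_j$ at position $i$. The weights $\alpha^h_{ij}$ come from the scores $y_i^\top K^hy_j$ by softmax or by hard attention, under any fixed mask. Hard attention takes the leftmost maximum or averages over the maxima.

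A feedforward block is either a *bilinear layer*, by which we mean any polynomial map of degree at most two, or an MLP of width $W$,
$$y\mapsto b+\sum_{j=1}^W c_j\,\varphi(a_j(y))\,a'_j(y).$$
Here $a_j,a'_j$ are affine functions, and $a'_j=1$ in an ungated MLP.

A map is *piecewise quadratic* if it is polynomial of degree at most two on each part of a finite semialgebraic partition. Bilinear layers are piecewise quadratic. So are ungated MLPs with ReLU, squared ReLU or square activation, and gated MLPs with ReLU.

All activations are assumed *tame*, that is, definable in a fixed o-minimal expansion of the real exponential field (Appendix A). This includes those just listed, as well as sigmoid, tanh, SiLU and GELU.

An *architecture* fixes all these choices and sizes, leaving the weights and input embeddings free.

## 3 LOWER BOUNDS FOR SIMULATING WEIGHTED TREE AUTOMATA

### 3.1 Simulation Definition

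We ask for simulation on one shape at a time, which makes the lower bounds stronger.

**Definition.** An architecture *simulates* a WTA on a shape with precision $\epsilon$ if some choice of weights and embeddings has the following property. For every labeling of the shape and every subtree $t$, the output at the first position of $t$ is within distance $\epsilon$ of $\mu(t)$.

The lower bounds use only the output at the root. The words "every WTA" range over all finite alphabets.

### 3.2 Main Theorems

Fix any $\epsilon>0$ and any shape of depth $D\ge1$ that takes at most $T$ symbols. Put $c=2^{-16}$.

**Theorem 1.** *Consider an architecture with hard attention, no normalization, piecewise quadratic feedforward blocks of any width, any number of heads, and*
$$T^4d\le c\,n^{4/3}.$$
*If it simulates every $n$-state WTA on the shape with precision $\epsilon$, then $L\ge D$. Conversely, $D$ layers suffice for exact simulation, with bilinear layers, two heads and $d=4n+6$.*

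The second theorem allows softmax attention and normalization.

**Theorem 2.** *Consider an architecture with $T^4(d+TH)\le c\,n^{4/3}$, whose feedforward blocks are either*

1. *piecewise quadratic, of any width, or*
2. *MLPs with a tame activation and $T^5W\le c\,n^2$.*

*If it simulates every $n$-state WTA on the shape with precision $\epsilon$, then $L\ge D/18$.*

Taking the shape to be a comb rules out shortcuts.

**Corollary 1.** *Fix $0<\delta\le1/3$. Consider architectures with $O(1)$ heads, $d=O(n^{4/3-\delta})$, and either piecewise quadratic feedforward blocks or tame MLPs of width $O(n^{2-\delta})$. Simulating all $n$-state WTAs at length $T$ requires depth $\Omega(T)$ whenever $n\ge CT^{5/\delta}$, for a suitable constant $C$. For $d=O(n)$ and piecewise quadratic blocks, $n\ge CT^{12}$ is enough.*

A small MLP may be unable to store a general WTA at all. The next theorem shows that the obstruction remains for automata that fit in a single layer.

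**Theorem 3.** *Consider an architecture with tame MLPs and $T^5(THd+W)\le c\,n^{4/3}$. If it simulates every $n$-state WTA of rank at most $3n$ on the shape with precision $\epsilon$, then $L\ge D/9$. Conversely, suppose the activation has a nonzero second derivative somewhere. Then $D$ layers with two softmax heads and $d,W=O(n)$ simulate all these automata with arbitrary precision.*

In all three theorems the hard WTA has nonnegative integer weights. The proofs are in the appendices.

The main idea is that a shortcut must combine leaves with each other before the running state reaches them. We collect these combinations from the Taylor expansions of the hidden coordinates, and form the ideal they generate. Modulo this ideal, each layer advances the state by only a bounded number of levels. A shallow transformer therefore places the whole product of transition matrices inside the ideal.

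To show that this is impossible, we let each leaf vary in a space of dimension $m$. Ignoring powers of $T$, the ideal has $d$ quadratic generators, so it is small when $d\ll m^2$. It is described by $dm^2$ numbers. We prove that lying in any one small subspace imposes about $mn^2$ conditions on the automaton. Almost every automaton thus escapes all these ideals when $dm^2\ll mn^2$. The choice $m=n^{2/3}$ gives the exponent $4/3$.

Two observations follow. First, there is no lack of room for the input: all the varying leaves together have fewer than $n$ free coordinates. Second, some restriction on $d$ is necessary. On a comb, each leaf can be embedded as its transition matrix, and the sequence construction of Rizvi et al. then gives depth $O(\log T)$ with $d=O(n^2)$.

## 4 RELATED WORKS

**Transformers and automata.** The closest work is Rizvi et al. (2024). The upper bounds in Theorems 1 and 3 are their level-by-level construction, specialized to a known shape. Jerad et al. (2026) evaluate Boolean formulas and recognize fixed context-free languages in logarithmic depth, the latter with polynomial padding. Our results are compatible with theirs because our automata grow with the length.

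**Lower bounds for transformers.** The depth limitations of Merrill and Sabharwal (2023) and Sanford et al. (2024) assume bounded precision and complexity conjectures. Chen et al. (2025) give unconditional multilayer bounds for causal attention at bounded precision. Dooley et al. (2026) use VC dimension to exhibit tasks beyond fixed-size real-valued transformers. None of these gives a depth bound linear in $T$ at a width that can hold the entire input.

**Algebraic complexity.** Valiant et al. (1983) reduce the depth of low-degree circuits at polynomial cost in size. Limaye et al. (2021) prove superpolynomial bounds for iterated matrix multiplication at very small depths. Our depths are far larger, so only a polynomial separation is possible.

We borrow several ideas from this area. Truncating power series goes back to Strassen (1973), and Saha et al. (2026) use it for circuits that evaluate transformers. Passing to set-multilinear parts follows Nisan and Wigderson (1997). Membership in an ideal with few low-degree generators is the restricted strength of Gesmundo et al. (2022). Showing that a family escapes a smaller parametrized family is in the spirit of the elusive functions of Raz (2010). The steps specific to this paper are the depth bound modulo an ideal (Lemma 2) and the uniform codimension bound (Lemma 3).

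## 5 CONCLUSION

For large automata, linear embedding dimension and piecewise quadratic feedforward blocks, evaluating a tree level by level is optimal. This holds exactly for hard attention without normalization, and up to a constant factor for softmax attention with $O(1)$ heads.

Three questions remain. The embedding exponent at which combs acquire shortcuts lies between $4/3$ and $2$. Our method does not reach activations such as GELU at the MLP width $O(n^3)$ allowed by Rizvi et al. Finally, it would be valuable to have explicit hard automata over small alphabets.

## References

- Chen, Peng and Wu (2025). Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
- Chernikov and Starchenko (2018). Regularity lemma for distal structures. *JEMS*. arXiv:1507.01482.
- Dooley, Yang, Zhu, Chiang, Cholak and Pillay (2026). VC dimension and expressivity of real-valued transformers. arXiv:2609.31999.
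- van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Gesmundo, Ghosal, Ikenmeyer and Lysikov (2022). Degree-restricted strength decompositions and algebraic branching programs. *FSTTCS*.
- Jerad, Svete, Hao, Cotterell and Merrill (2026). Context-free recognition with transformers. arXiv:2601.01754.
- Limaye, Srinivasan and Tavenas (2021). Superpolynomial lower bounds against low-depth algebraic circuits. *FOCS*.
- Liu, Ash, Goel, Krishnamurthy and Zhang (2023). Transformers learn shortcuts to automata. *ICLR*.
- Merrill and Sabharwal (2023). The parallelism tradeoff: limitations of log-precision transformers. *TACL*.
- Nisan and Wigderson (1997). Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*.
- Raz (2010). Elusive functions and lower bounds for arithmetic circuits. *Theory of Computing*.
- Rizvi, Lizaire, Lacroce and Rabusseau (2024). Simulating weighted automata over sequences and trees with transformers. *AISTATS*.
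- Saha, Xu, Ye and Yu (2026). On the computational hardness of transformers. arXiv:2603.11332.
- Sanford, Hsu and Telgarsky (2024). Transformers, parallel computation, and logarithmic depth. *ICML*.
- Speissegger (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*
- Strassen (1973). Vermeidung von Divisionen. *J. Reine Angew. Math.*
- Valiant, Skyum, Berkowitz and Rackoff (1983). Fast parallel computation of polynomials using few processors. *SIAM J. Comput.*

# Supplementary Material

## A Background on O-minimality

An expansion of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. There is such an expansion containing $\exp$ and the error function (Speissegger, 1999). The output of an architecture is a definable function of its weights and embedded inputs. We use the following facts.

- **(O1) Cell decomposition.** Given $k$ and finitely many definable sets and functions, there is a finite cylindrical decomposition into cells that is compatible with the sets and on whose cells the functions are $C^k$. In particular, a tame function is $C^k$ outside a finite set, and the boundary of a definable set has empty interior.
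- **(O2) Uniform finiteness.** The members of a definable family have a bounded number of connected components.
- **(O3) Definable choice.** Every definable family of nonempty sets has a definable selection.
- **(O4) Distality.** For every definable relation $R(y,b)$ there are a definable family $\mathcal C$ and an integer $\kappa$ with the following property. For every finite nonempty set $Y$ of parameters, the $y$-space is covered by at most $(|Y|+1)^\kappa$ members of $\mathcal C$, on each of which $R(\cdot,b)$ is constant for every $b\in Y$.

For (O1)–(O3) see van den Dries (1998). For (O4) see Chernikov and Starchenko (2018, Fact 2.5 and Section 2.3.1).

## B From Transformers to Ideals

### B.1 Circuits

A *circuit* computes in $\Lambda$ stages. The values available to a stage are the inputs and the registers of earlier stages. A stage creates:

- *neurons* $\varphi(z)z'$, where $\varphi$ is tame and $z,z'$ are affine in the available values;
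- *registers*, each equal to a piecewise quadratic function $q$ of the available values plus a linear combination of the neurons of that stage.

Outputs are affine in the inputs and registers. Write $s$ for the number of registers and $w$ for the number of neurons. A circuit is *lean* if every $q$ is piecewise affine.

**Lemma 1.** *As a function of its embedded inputs:*

1. *A transformer as in Theorem 1 is a circuit with $\Lambda=L$, $s=LTd$ and $w=0$.*
2. *Any transformer is a circuit with $\Lambda\le9L$, $s\le6LT(d+TH)$ and $w\le2LT(d+TH+W)$. For piecewise quadratic feedforward blocks, $W$ can be replaced by $0$.*
3. *A transformer with MLP blocks is a lean circuit with $\Lambda\le9L$ and $w\le8LT(THd+W)$.*

*Proof.* (1) Hard attention is piecewise linear, so a whole layer is piecewise quadratic.

(2) Softmax attention takes four stages. The first computes $T^2H$ scores. The second computes their exponentials. The third computes the weights $\alpha^h_{ij}$, using $\varphi(z)=1/z$, extended by zero outside its domain. The second and third stages each use $T^2H$ neurons and registers. The fourth computes the $Td$ outputs, which are quadratic in the available values. Hard attention needs no more.

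A feedforward block takes one stage and $Td$ registers. It uses $TW$ neurons, or none if it is piecewise quadratic. A normalization takes two stages: $T$ registers for the variances, then $Td$ neurons and registers, with $\varphi$ an inverse square root. Residual connections are affine terms. Summing gives the bounds.

(3) In the circuit of (2), compute the remaining products by neurons with $\varphi(z)=z$. Per layer, the scores need $T^2Hd$ products, the attention outputs need $T^2Hd$, and the variances need $2Td$. ∎

### B.2 Computation Modulo an Ideal

Take blocks of variables $x_0=h\in\mathbb R^r$ and $x_1,\dots,x_D\in\mathbb R^m$. Let $B$ be the polynomial ring in the coordinates of $x_1,\dots,x_D$, modulo all products of two variables from the same block, squares included. It is graded, with $\dim B_i=\binom Di m^i$. Its top component $B_D$ is the space of multilinear forms.

Fix a base point. For a function $f$ that is $C^D$ near it, hold $h$ at its base value and take the Taylor polynomial of order $D$ in the increments of $x_1,\dots,x_D$. Let $Jf$ be its image in $B$. The map $J$ preserves sums and products. For $\varphi$ of class $C^D$, the element $J(\varphi\circ f)$ is a polynomial in $Jf$.

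For $f$ of class $C^{D+1}$, let $\Delta_if\in B_D$ be the top component of $J(\partial f/\partial h_i)$. Its coefficients are the derivatives of $f$ taken once in $h_i$ and once in each other block.

We use two families of homogeneous ideals:

- *Type $(s,w)$:* generated by $s$ elements of $B_2$ and by $w$ pairs $\ell^3,\ \ell^2\ell'$, with $\ell,\ell'\in B_1$.
- *Lean type $w$:* generated by $w$ pairs $\ell^2,\ \ell\ell'$, with $\ell,\ell'\in B_1$.

The top component $I$ of such an ideal is spanned by the generators times monomials. It is therefore the column space of a matrix depending polynomially on $P$ parameters, where
$$\text{type }(s,w):\qquad \frac{\dim I}{m^D}\le\frac{sD^2}{m^2}+\frac{2wD^3}{m^3},\qquad P\le sD^2m^2+2wDm, \tag{1}$$
$$\text{lean type }w:\qquad \frac{\dim I}{m^D}\le\frac{2wD^2}{m^2},\qquad P\le 2wDm. \tag{2}$$

Now feed a circuit with inputs that each depend on at most one of the blocks $x_0,\dots,x_D$. Call the base point *regular* if, near it, the inputs are $C^{D+1}$, each $q$ can be replaced by one of its polynomial pieces, and each $\varphi$ can be replaced by a $C^{D+1}$ function.

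If the inputs are definable on an open box, that box contains a regular point. Indeed, by (O1) there is an open subset on which the inputs are $C^{D+1}$ and the argument of each $q$ stays in one piece. We can also require each $z$ either to stay in an interval where $\varphi$ is $C^{D+1}$ or to equal one of the finitely many remaining points. In the last case, replace $\varphi$ by a constant.

**Lemma 2.** *At a regular point, suppose that one of the following holds:*

1. *$w=0$ and $\Lambda<D$;*
2. *$2\Lambda<D$;*
3. *the circuit is lean and $\Lambda<D$.*

*Then a single ideal $\mathfrak a$ contains $\Delta_iF$ for every output $F$ and every $i$. It has type $(s,w)$ in cases 1 and 2, and lean type $w$ in case 3.*

*Proof.* For a neuron $\varphi(z)z'$, let $\ell,\ell'$ be the degree-one components of $Jz,Jz'$. In cases 1 and 2, generate $\mathfrak a$ by $\ell^3,\ell^2\ell'$ for every neuron, and by the degree-two component of $Jy$ for every register $y$. In case 3, generate it by $\ell^2,\ell\ell'$ for every neuron.

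Write $\deg f\le k$ if $Jf$ is congruent modulo $\mathfrak a$ to an element of degree at most $k$. Since $\mathfrak a$ is homogeneous, this means that all higher components of $Jf$ lie in $\mathfrak a$.

**Values.** We claim that $\deg y\le1$ for all inputs and registers. For an input this holds because it depends on one block.

Assume the claim for the values available to a stage. For a neuron of that stage, $Jz\equiv z_0+\ell$ and $Jz'\equiv z'_0+\ell'$, with $z_0,z'_0$ constants. Thus $J\varphi(z)$ and $J\varphi'(z)$ are congruent to polynomials in $\ell$. By the choice of generators, the three functions
$$\varphi(z),\qquad \varphi(z)z',\qquad \varphi'(z)z' \tag{3}$$
have degree at most two, and at most one in case 3.

In case 3, $q$ is affine and the claim follows. In the other cases $\deg q\le2$, so a new register has degree at most two. Its degree-two component is a generator of $\mathfrak a$, so its degree is at most one.

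**Derivatives.** Let a dot denote $\partial/\partial h_i$. For an input $y$, the function $\dot y$ does not depend on $x_1,\dots,x_D$, so $\deg\dot y\le0$. The derivative of a new register is a linear combination of terms
$$\frac{\partial q}{\partial y}\,\dot y,\qquad \varphi'(z)z'\,\dot z,\qquad \varphi(z)\,\dot z',$$
where $y$ ranges over the available values. The factor $\partial q/\partial y$ is affine in those values and so has degree at most one. The other factors are among those in (3).

Each stage therefore raises the degree of the derivatives by at most one in cases 1 and 3, and by at most two in case 2. In all cases $\deg\dot F<D$, which says that $\Delta_iF\in\mathfrak a$. ∎

## C A Matrix Product That Avoids These Ideals

Let $m=g\nu$ and $r=gk$. Write the coordinates of $x_j$ as $x_{j,a,b}$, with $a\in\mathbb Z_g$ and $b\in\mathbb Z_\nu$. Let $Z$ be a collection of $k\times k$ matrices $Z_j[a',a,b]$, for $1\le j\le D$, $a,a'\in\mathbb Z_g$ and $b\in\mathbb Z_\nu$.

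Define $M_j(x_j)$ to be the $r\times r$ matrix whose block $(a',a)$ is $\sum_b x_{j,a,b}Z_j[a',a,b]$. Put
$$\Phi(Z)=M_D(x_D)\cdots M_1(x_1).$$
The entries of $\Phi(Z)$ lie in $B_D$. In this section we extend scalars to $\mathbb C$ and take the monomials as an orthonormal basis.

**Lemma 3.** *Let $I\subseteq B_D$ be any subspace of dimension at most $m^D/2$. The set $V(I)$ of all $Z$ for which every entry of $\Phi(Z)$ lies in $I$ has codimension at least $\nu r^2/4$.*

*Proof.* The set $V(I)$ is a closed algebraic cone. We proceed in three steps.

**One vanishing product.** We first recall why $Y_D\cdots Y_1=0$ has codimension at least $k^2/2$ among tuples of $k\times k$ matrices. Stratify by the ranks $k=\rho_0\ge\dots\ge\rho_D=0$ of the partial products. Given $Y_1,\dots,Y_{j-1}$, the restriction of $Y_j$ to a space of dimension $\rho_{j-1}$ must have rank $\rho_j$. This has codimension
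$$(\rho_{j-1}-\rho_j)(k-\rho_j)\ \ge\sum_{\rho_j\le i<\rho_{j-1}}(k-i).$$
Summing over $j$ gives at least $k(k+1)/2$.

**Monomial subspaces.** Suppose that $I$ is spanned by monomials. In block $(a_{D+1},a_1)$ of $\Phi(Z)$, the coefficient of $\prod_jx_{j,a_j,b_j}$ is
$$Z_D[a_{D+1},a_D,b_D]\cdots Z_1[a_2,a_1,b_1]. \tag{4}$$
If that monomial is outside $I$, then (4) vanishes on $V(I)$.

Choose independent uniform shifts $\alpha_1,\dots,\alpha_{D+1}\in\mathbb Z_g$ and $\beta_1,\dots,\beta_D\in\mathbb Z_\nu$. For each of the $g^2\nu$ triples $(a,a',b)$, set
$$a_j=\alpha_j+a\ \ (j\text{ odd}),\qquad a_j=\alpha_j+a'\ \ (j\text{ even}),\qquad b_j=\beta_j+b.$$
For every $j$, the index $(a_{j+1},a_j,b_j)$ determines the triple. Different triples thus give products (4) in disjoint sets of matrices.

Each triple gives a uniformly random monomial. For some choice of shifts, at least half the triples therefore give a monomial outside $I$. Codimensions add over disjoint variables, so $V(I)$ has codimension at least $(g^2\nu/2)(k^2/2)=\nu r^2/4$.

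**General subspaces.** Give the variables integer weights $\omega_{j,a,b}$ such that all monomials of $B_D$ have different total weights. For $\lambda>0$, let $I_\lambda$ be the image of $I$ under the substitution $x_{j,a,b}\mapsto\lambda^{\omega_{j,a,b}}x_{j,a,b}$. Multiplying $Z_j[a',a,b]$ by $\lambda^{\omega_{j,a,b}}$ maps $V(I)$ isomorphically onto $V(I_\lambda)$.

By Gaussian elimination, $I$ has a basis whose lowest-weight monomials are distinct. As $\lambda\to0$, the space $I_\lambda$ converges to the span $I_0$ of those monomials.

By the previous step, some linear space $E$ of dimension at least $\nu r^2/4$ meets the cone $V(I_0)$ only at zero. For small $\lambda$ it also meets $V(I_\lambda)$ only at zero. Otherwise, unit vectors in these intersections would accumulate at a unit vector of $E\cap V(I_0)$. The projective dimension theorem now gives $\operatorname{codim}V(I_\lambda)\ge\dim E$. ∎

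**Lemma 4.** *Let $\mathcal I$ be the family of column spaces in $B_D$ of a matrix that depends polynomially on $P<\nu r^2/4$ parameters and always has rank at most $m^D/2$. There are a nonnegative integer collection $Z$ and a number $\gamma>0$ such that, for every $I\in\mathcal I$, some entry of $\Phi(Z)$ has distance at least $\gamma$ from $I$.*

*Proof.* Stratify the parameters by the rank of the matrix. Each stratum maps algebraically to a Grassmannian. Let $\overline{\mathcal I}$ be the union of the Zariski closures of these images. It is compact and has dimension at most $P$.

By Lemma 3, the variety
$$\{(Z,I):I\in\overline{\mathcal I},\ Z\in V(I)\}$$
has dimension at most $P+N-\nu r^2/4<N$, where $N$ is the number of entries of $Z$. Its projection to the $Z$-space lies in a proper algebraic subset, and so misses some nonnegative integer point $Z$.

For this $Z$, the largest distance from an entry of $\Phi(Z)$ to $I$ is continuous and positive on $\overline{\mathcal I}$. Let $\gamma$ be its minimum. ∎

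## D From Finite Alphabets to Derivatives

Lemma 2 concerns derivatives, whereas a simulation involves finitely many letters with arbitrary embeddings. The next lemma connects the two.

**Lemma 5.** *Let $F_\theta(u_0,\dots,u_D)$ be a definable family of maps, with $u_j\in\mathbb R^d$. Let $G(x_0,\dots,x_D)$ be a polynomial map with the same codomain. There are finite sets $X_j$ of positive rational vectors with the following property.*

*Suppose that for every $\epsilon>0$ there are $\theta$ and maps $e_j:X_j\to\mathbb R^d$ such that*
$$f(x)=F_\theta(e_0(x_0),\dots,e_D(x_D))-G(x) \tag{5}$$
*has norm at most $\epsilon$ on $\prod_jX_j$. Then for every $\eta>0$ there are $\theta$, open boxes $Q_j$ and definable maps $e_j:Q_j\to\mathbb R^d$ for which (5) is $C^{D+1}$ on $\prod_jQ_j$, with all derivatives of order $D+1$ bounded by $\eta$.*

*Proof.* The first step is a standard count of grid cubes. The second is a weak form of the definable strong Erdős–Hajnal theorem of Chernikov and Starchenko.

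**Dense sets contain cubes.** Tile $[0,1]^M$ by closed cubes of side $1/p$, and let $\Gamma_p=\{1/p,\dots,1\}^M$ be the set of their upper corners. Fix a definable family of sets $S\subseteq\mathbb R^M$ and $\delta>0$. We claim that, for large $p$, every $S$ containing a $\delta$-fraction of $\Gamma_p$ contains one of the cubes.

A cube that meets $S$ and misses the boundary $\partial S$ lies in $S$. It suffices to show that $\partial S$ meets $O(p^{M-1})$ cubes, uniformly in $S$.

A definable set with empty interior contains $O(p^{M-1})$ vertices, uniformly in families. This follows by induction on $M$. Its finite fibers over $\mathbb R^{M-1}$ have bounded size by (O2), and the points with infinite fibers form a set with empty interior by (O1).

If a cube meets $\partial S$ but none of its vertices does, take a face of least dimension that meets $\partial S$. The relative boundary of this face misses $\partial S$. The face therefore contains a whole connected component of the intersection of $\partial S$ with its affine hull. There are $O(p^{M-1})$ such hulls, each giving $O(1)$ components by (O2). A vertex or component lies in at most $2^M$ cubes. This proves the claim.

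**Definable embeddings.** Put $y_j=(x_j,u_j)$, and let $R_0(y_0,\dots,y_D;\theta,\epsilon)$ be the relation $\|F_\theta(u)-G(x)\|\le\epsilon$. Given $R_j$, apply (O4) to the variable $y_j$, with all other variables as parameters. This yields $\mathcal C_j$ and $\kappa_j$. Let $R_{j+1}$ say that $R_j$ holds for all $y_j\in C_j$, where $C_j\in\mathcal C_j$ is a new parameter. These families do not depend on the sets $X_j$.

Choose $X_D,\dots,X_0$ in that order. Let $X_j$ be the grid supplied by the first step for the $x_j$-projections of the members of $\mathcal C_j$ and for
$$\delta_j=\Big(1+\prod_{i>j}|X_i|\Big)^{-\kappa_j}.$$

Take $\theta$ and embeddings with error at most $\epsilon$ on these grids. Suppose $C_0,\dots,C_{j-1}$ have been chosen so that $R_j$ holds on the product of the graphs of $e_j,\dots,e_D$. This is true for $j=0$.

Apply (O4) to the parameters given by the graphs of $e_{j+1},\dots,e_D$. Some set $C_j$ in the resulting cover contains a $\delta_j$-fraction of the graph of $e_j$. For each of these parameters, $R_j$ holds at one point of $C_j$, and hence on all of $C_j$. So $R_{j+1}$ holds on the remaining graphs.

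At the end, $R_0$ holds on $\prod_jC_j$, and the projection of each $C_j$ contains a grid cube $K_j$. There are finitely many tuples of cubes. One tuple therefore works for arbitrarily small $\epsilon$, and so for every $\epsilon>0$.

Apply (O3) first to choose $\theta(\epsilon)$ and $C_j(\epsilon)$, and then to choose $e_j(x_j,\epsilon)$ for $x_j\in K_j$. The resulting error $f(x,\epsilon)$ is definable and has norm at most $\epsilon$ on $\prod_jK_j$.

**Convergence of derivatives.** Apply (O1) with $\epsilon$ as the last coordinate. Over an open base cell in $\prod_jK_j$, the lowest cell above $\epsilon=0$ is a band. Hence $f$ is $C^{D+2}$ on $Q\times(0,\epsilon_0)$ for some open box $Q$ and some $\epsilon_0>0$.

Applying (O1) again and shrinking, we may assume that every $x$-derivative of order at most $D+2$ has constant sign there, in each output coordinate. Each derivative of order at most $D$ is then convex or concave in each variable separately.

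If such a derivative tends to zero pointwise on $Q$ as $\epsilon\to0$, so do its first derivatives, because they lie between its backward and forward difference quotients. Starting from $f\to0$, induction shows that all derivatives of order $D+1$ tend to zero pointwise. Fix a point of $Q$, take $\epsilon$ small enough, and shrink the box around that point. ∎

## E Proof of Theorems 1–3

### E.1 Lower Bounds

Suppose that $L$ is below the bound claimed by the theorem in question. Then $L<D<T$. Lemmas 1 and 2 apply, in case 1, 2 or 3 respectively.

**Parameters.** Put $m=\lceil n^{2/3}\rceil\le2n^{2/3}$. Each theorem implies $T^4\le cn^{4/3}$, so $T\le n^{1/3}/16$ and $Dm\le n/8$. Since $T\ge4$, we also have $n\ge2^{18}$.

For Theorems 1 and 2, take $g=1$, $\nu=m$ and $r=k=\lfloor n/2\rfloor$. Lemma 1 and the hypotheses give $sT^2\le6cn^{4/3}$ and $wT^3\le4cn^2$. By (1),
$$\frac{\dim I}{m^D}\le14c<\frac12,\qquad P\le20c\,mn^2<\frac{mn^2}{20}\le\frac{\nu r^2}{4}.$$

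For Theorem 3, take $g=m$, $\nu=1$ and $k=\lfloor n/(2Dm)\rfloor$. Then $n/(4D)\le r\le n/(2D)$. Lemma 1 gives $wT^3\le8cn^{4/3}$. By (2),
$$\frac{\dim I}{m^D}\le16c<\frac12,\qquad P\le\frac{32c\,n^2}{T^2}<\frac{n^2}{64D^2}\le\frac{\nu r^2}{4}.$$

In both cases Lemma 4 supplies $Z$ and $\gamma$.

**The automaton.** Write states as $(u,h,x)\in\mathbb R\oplus\mathbb R^r\oplus(\mathbb R^m)^D$. This uses at most $n$ coordinates, and we add unused ones to reach $n$. With $M(x)=\sum_jM_j(x_j)$, define
$$(u,h,x)*(u',h',x')=\big(uu',\ \ uh'+u'h+M(x)h'+M(x')h,\ \ ux'+u'x\big).$$
This product is commutative and has unit $(1,0,0)$.

For Theorem 3, the terms involving $u$ or $u'$ need at most $2n$ products. The terms $M(x)h'$ and $M(x')h$ need $Dr$ products each, because $\nu=1$. The rank is thus at most $3n$.

Number the internal nodes of a longest path in the shape $1,\dots,D$, starting from the bottom. Give the leaf at the end of the path the vector $(0,h,0)$. In the subtree branching off at node $j$, give one leaf the vector with $x_j$ in block $j$ and zeros elsewhere. Give every other leaf the unit. The root state is then $(0,G,0)$, where
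$$G(h,x_1,\dots,x_D)=M_D(x_D)\cdots M_1(x_1)\,h.$$

Let $F_\theta$ be the $h$-part of the transformer's output at the root, as a function of the embeddings of these $D+1$ leaves. The parameter $\theta$ holds the weights and the embeddings at all other positions. Apply Lemma 5 to $F_\theta$ and $G$. The alphabet has one letter for the unit and one for each element of each $X_j$.

**The contradiction.** Suppose the architecture approximates $G$ on these labelings with arbitrarily small error. Use Lemma 5 with $\eta<\gamma m^{-D/2}$, and choose a regular point of the resulting box. Write $F$ for $F_\theta$ composed with the resulting embeddings.

By Lemma 2, all the forms $\Delta_iF_j$ lie in the top component $I$ of one ideal of the relevant type. Since $G$ is multilinear, $\Delta_iG_j$ is the $(j,i)$ entry of $\Phi(Z)$. Its $m^D$ coefficients differ from those of $\Delta_iF_j$ by at most $\eta$. Every entry of $\Phi(Z)$ is therefore at distance less than $\gamma$ from $I$, contradicting Lemma 4. So some precision $\epsilon_0>0$ is unattainable.

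Finally, multiply all leaf vectors except the unit by a positive integer $A$ that clears their denominators and satisfies $A^{D+1}\epsilon_0>\epsilon$. The root states above are multiplied by $A^{D+1}$. A simulation of the new WTA with precision $\epsilon$ would attain $\epsilon_0$ for the old one after rescaling the readout. The new WTA has nonnegative integer weights and cannot be simulated with precision $\epsilon$. ∎

### E.2 Upper Bounds

**Embeddings.** Position $i$ stores four vectors $y_i,v_i,a_i,b_i\in\mathbb R^n$. Initially $y_i=v_i$ is the leaf vector, or zero if the position is not a leaf, and $a_i=b_i=0$.

Assign distinct points of the unit circle to the positions. Each position also stores its own point and those of two targets. The targets of an opening bracket are the first positions of its children. Both targets of any other position are one fixed closing bracket. This gives $d=4n+6$.

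**Layers.** With a residual connection, two hard attention heads copy the $y$-vectors of the targets into $a_i$ and $b_i$. The bilinear layer sets $y_i=v_i+a_i*b_i$, clears $a_i$ and $b_i$, and keeps everything else. Closing brackets keep $y_i=0$, so leaves keep their vectors. By induction, after $j$ layers every subtree of depth at most $j$ has its correct state. This proves the converse in Theorem 1.

**Approximation.** If the rank is at most $3n$, the feedforward map is a linear combination of $O(n)$ products of affine functions, and hence of $O(n)$ squares. If $\varphi''(z_0)\ne0$, then
$$\frac{\varphi(z_0+\lambda z)+\varphi(z_0-\lambda z)-2\varphi(z_0)}{\lambda^2\varphi''(z_0)}\longrightarrow z^2\qquad(\lambda\to0),$$
uniformly on compact sets. Every attention maximum is unique, so scaling the scores makes softmax approach hard attention. There are finitely many labelings. Choosing the score scale first and $\lambda$ afterwards gives any desired precision with $W=O(n)$. This proves the converse in Theorem 3. ∎
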